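# Data Processing up to a Constant: Sharp Stability of Tsallis Relative Entropy among Generalized Divergences

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalized divergence $D_\varphi$ of a deformed exponential $\varphi$ satisfies the data processing inequality on all finite alphabets only if it is a Tsallis relative entropy $D_s$. We ask by how much the inequality fails otherwise. Let $\varphi^{-1}$ be differentiable and strictly concave. Let $P$, $J$ and $K$ be the best multiplicative constants, over all finite alphabets, in the partition inequality, joint convexity for finite mixtures, and the data processing inequality. If $P$ and $J$ are finite, we prove that $D_s/J\le D_\varphi\le PD_s$ for some $s>0$. The multiplicative distance $B$ from $D_\varphi$ to the Tsallis family satisfies $K\le B\le K^2$, and both bounds are sharp. The Kaniadakis exponential has $K=2$ for every $0<\kappa\le1$. When $(\varphi^{-1})''$ is continuous and negative, we characterize the finiteness of $K$ and, under growth conditions, find the exponent of the worst violation on $n$ letters. The qualitative stability result extends to $(\rho,\tau)$-divergences whose generators have positive continuous derivatives.

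## I. Introduction

The data processing inequality says that a channel cannot make two probability distributions easier to distinguish. Many estimates need it only up to a constant factor, provided that the factor does not depend on the alphabet. A divergence that violates the inequality may therefore still be useful, depending on the size of the violation.

Vigelis, de Andrade and Cavalcante [1] studied the generalized divergence $D_\varphi$ associated with a deformed exponential $\varphi$. In terms of $g=-(\varphi^{-1})'/(\varphi^{-1})''$, they showed that the partition inequality holds exactly when $g$ is superadditive, and that $D_\varphi$ is jointly convex when $g$ is concave. Each condition admits an infinite-dimensional family of functions. On three or more letters, however, the two properties together leave only Tsallis relative entropy.

There are related characterizations in wider classes. A decomposable divergence satisfying data processing is an $f$-divergence, by a theorem of Pardo and Vajda [2]; Jiao et al. [3] showed that this requires at least three letters. Amari [4] proved that, on positive measures, the $\alpha$-divergences are the only $f$-divergences that are decomposable Bregman divergences in suitable coordinates. Divergences of the latter kind are also called $(\rho,\tau)$-divergences [5], [6]. All these proofs lead to a functional or differential equation, which is lost when a constant is inserted in the hypothesis.

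We ask whether $D_\varphi$ can nearly satisfy data processing while being far from every Tsallis relative entropy. It cannot. Assuming only that $\varphi^{-1}$ is differentiable and strictly concave, we split the characterization in [1] into two inequalities. An approximate partition inequality bounds $D_\varphi$ above by a Tsallis relative entropy, and approximate joint convexity bounds it below by the same one. As a result, the worst violation $K$ of data processing and the distance $B$ to the Tsallis family satisfy the sharp bounds
$$K\le B\le K^2 .$$
We know of no earlier estimate of this kind. Unlike the exact characterization, it needs alphabets of all sizes.

The Tsallis order is supplied by the Matuszewska indices [7] of $(\varphi^{-1})'$. We split each letter into many letters whose probabilities lie at one-sided Pólya peaks [8] of this function. The model for this argument is the theorem of Lindenstrauss and Tzafriri [9] that every Orlicz sequence space contains some $\ell_p$ or $c_0$.

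Section II gives the definitions and the splitting construction. Section III proves the stability theorem and its sharpness, characterizes finite constants, treats alphabets of bounded size, and extends stability to $(\rho,\tau)$-divergences. Section IV concludes.

## II. Generalized divergence

We write $D_\varphi$ as an $f$-divergence whose generator depends on the probability of each letter. Splitting letters then changes the generator without changing likelihood ratios.

### A. Definitions

Let $\Delta_n^\circ$ be the set of probability distributions on $n$ letters with positive entries. A *deformed exponential* is a convex function $\varphi:\mathbb R\to[0,\infty)$ with limits $0$ at $-\infty$ and $\infty$ at $+\infty$. Write $\ell=\varphi^{-1}$ on $(0,\infty)$. We always assume that $\ell$ is differentiable and strictly concave, so that $\ell'$ is positive, continuous and strictly decreasing. For $\boldsymbol p,\boldsymbol q\in\Delta_n^\circ$, the *generalized divergence* is
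$$D_\varphi(\boldsymbol p\|\boldsymbol q)=\sum_i\frac{\ell(p_i)-\ell(q_i)}{\ell'(p_i)}=\sum_i p_iF_{p_i}\Big(\frac{q_i}{p_i}\Big),$$
where
$$F_x(r)=\int_r^1\Big(\frac{\ell'(xt)}{\ell'(x)}-1\Big)dt .\tag{1}$$
The function $F_x$ is convex, nonnegative, and zero only at $r=1$. It decreases on $(0,1]$, and $F_x(r)\le r-1$ for $r\ge1$. We call $p_iF_{p_i}(q_i/p_i)$ the *contribution* of letter $i$.

Only the restriction of $\ell'$ to $(0,1]$ affects $D_\varphi$. Every positive, continuous, strictly decreasing function on $(0,1]$ is such a restriction, since it can be continued as $\ell'(1)/x$.

The choice $\ell'(x)=x^{-s}$, with $s>0$, gives the *Tsallis relative entropy*
$$D_s(\boldsymbol p\|\boldsymbol q)=\sum_ip_if_s\Big(\frac{q_i}{p_i}\Big),\qquad f_s(r)=\int_r^1(t^{-s}-1)\,dt .$$
It is continuous and increasing in $s$. We include the limiting cases $D_0=0$ and $D_\infty(\boldsymbol p\|\boldsymbol q)=\infty$ for $\boldsymbol p\ne\boldsymbol q$. Recall that every $f$-divergence $\sum_ip_if(q_i/p_i)$, with $f$ convex and $f(1)=0$, is jointly convex and satisfies data processing [10].

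A *channel* is a row-stochastic matrix $W$ with no zero column. For a partition $\mathcal A$ of the alphabet, $\boldsymbol p^{\mathcal A}$ lists the probabilities of its cells. Let $P,J,K\in[1,\infty]$ be the least constants for which
$$D_\varphi(\boldsymbol p^{\mathcal A}\|\boldsymbol q^{\mathcal A})\le P\,D_\varphi(\boldsymbol p\|\boldsymbol q),$$
$$D_\varphi\Big(\sum_k\lambda_k\boldsymbol p_k\,\Big\|\,\sum_k\lambda_k\boldsymbol q_k\Big)\le J\sum_k\lambda_kD_\varphi(\boldsymbol p_k\|\boldsymbol q_k),$$
$$D_\varphi(\boldsymbol pW\|\boldsymbol qW)\le K\,D_\varphi(\boldsymbol p\|\boldsymbol q)$$
hold for all finite alphabets, distributions, partitions, finite convex combinations and channels.

The *distance to the Tsallis family* is
$$B=\inf\{b/a:\ aD_s\le D_\varphi\le bD_s\text{ on all alphabets, with }a,b,s\in(0,\infty)\},$$
where $\inf\emptyset=\infty$. Partitions are channels and $D_s$ is an $f$-divergence, so
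$$P\le K\le B,\qquad J\le B.\tag{2}$$

We write $U\lesssim V$ if $U\le CV$ with $C$ independent of the variables and of the alphabet. We write $U\asymp V$ if also $V\lesssim U$. A positive function $m$ on $(0,1]$ is *almost increasing* if $m(u)\lesssim m(v)$ for $u\le v$, and *almost decreasing* if $m(v)\lesssim m(u)$ for $u\le v$. The *indices* of $\varphi$ are
$$\alpha=\sup\{s\ge0:\ x^s\ell'(x)\text{ is almost decreasing}\},$$
$$\beta=\inf\{s\ge0:\ x^s\ell'(x)\text{ is almost increasing}\}.$$
The first property implies $\ell'(x)\gtrsim x^{-s}$, and the second implies $\ell'(x)\lesssim x^{-s}$. Hence $0\le\alpha\le\beta\le\infty$.

### B. Refinements of probability distributions

Write each $p_i$ as a finite sum of positive numbers $x_{ij}$, and put
$$p'_{ij}=x_{ij},\qquad q'_{ij}=x_{ij}\,q_i/p_i .$$
We call $(\boldsymbol p',\boldsymbol q')$ a *refinement* of $(\boldsymbol p,\boldsymbol q)$. It is produced by the channel $W_{i,(i,j)}=x_{ij}/p_i$ and undone by a partition, so it preserves every $f$-divergence.

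**Proposition 1.** *For every $\boldsymbol p\ne\boldsymbol q$,*
$$\inf D_\varphi(\boldsymbol p'\|\boldsymbol q')\le D_\alpha(\boldsymbol p\|\boldsymbol q),\qquad \sup D_\varphi(\boldsymbol p'\|\boldsymbol q')\ge D_\beta(\boldsymbol p\|\boldsymbol q),$$
*where the infimum and supremum are taken over all refinements.*

The proof uses a one-sided form of the existence of Pólya peaks. The two-sided theory is due to Drasin and Shea [8].

**Lemma 2.** *Let $s>0$, $\lambda>1$ and $m(x)=x^s\ell'(x)$.*

*(a) If $s>\alpha$, there are arbitrarily small $x$ with $m\le m(x)$ on $[x/\lambda,x]$, and arbitrarily small $x$ with $m\ge m(x)$ on $[x,\lambda x]$.*

*(b) If $s<\beta$, both assertions hold with the inequalities reversed.*

*Proof.* Since $\ell'$ decreases,
$$m(v)\le\lambda^sm(u)\qquad\text{whenever }u\le v\le\lambda u.\tag{3}$$
Fix $\delta\in(0,1)$. As $m$ is continuous and positive on $[\delta,1]$, almost monotonicity on $(0,\delta]$ is equivalent to almost monotonicity on $(0,1]$.

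(a) There are $u<v\le\delta$ with $m(v)>\lambda^sm(u)$. If $x$ maximizes $m$ on $[u,v]$, then (3) forces $x>\lambda u$, which gives the first assertion. If $x$ minimizes $m$ on $[u,v]$, then (3) forces $v>\lambda x$, which gives the second.

(b) There are $u<v\le\delta$ with $m(u)>\lambda^sm(v)$. By (3), we have $m>m(v)$ on $[u/\lambda,u]$ and $m<m(u)$ on $[v,\lambda v]$. Thus a minimizer on $[u,v]$ also minimizes $m$ on $[u/\lambda,v]$, and a maximizer on $[u,v]$ also maximizes $m$ on $[u,\lambda v]$. These are the required points. ∎

*Proof of Proposition 1.* We split each letter separately. Put $r=q_i/p_i$. We may assume $r\neq1$, since otherwise the letter contributes nothing. With $m$ as in Lemma 2,
$$F_x(r)-f_s(r)=\int_r^1t^{-s}\Big(\frac{m(xt)}{m(x)}-1\Big)dt.\tag{4}$$

*Supremum.* Let $0<s<\beta$. By Lemma 2(b) and (4), there are arbitrarily small $x$ with $F_x(r)\ge f_s(r)$. Split $p_i$ into pieces of size $x$ and one piece of size at most $x$. Their total contribution is at least $(p_i-x)f_s(r)$. Sum over $i$, let the chosen sizes tend to zero, and then let $s\uparrow\beta$.

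*Infimum.* Let $s>\alpha$. Apply Lemma 2(a) with $\lambda=2/r$ if $r<1$, and with $\lambda=r$ if $r>1$. This gives arbitrarily small $x$ with $F_x(r)\le f_s(r)$. Write $p_i=Nx+2x'$, where $N$ is a nonnegative integer and $x/2\le x'<x$. If $r>1$, then $F_{x'}(r)\le r$. If $r<1$, then
$$F_{x'}(r)\le\frac{\ell'(rx')}{\ell'(x')}\le\frac{\ell'(rx/2)}{\ell'(x)}\le(2/r)^s .$$
The $N+2$ pieces therefore contribute at most $p_if_s(r)+2x\max\{r,(2/r)^s\}$. Sum over $i$, let the sizes tend to zero, and then let $s\downarrow\alpha$.

If $\beta=0$ or $\alpha=\infty$, the corresponding inequality is trivial. ∎

## III. Properties up to a constant

We first relate the four constants. We then determine when they are finite and how the violation grows when they are not.

### A. Partition inequality and joint convexity

**Theorem 3.**

*(a) If $P<\infty$, then $\alpha>0$ and $D_\varphi\le PD_\alpha$.*

*(b) If $\min\{J,K\}<\infty$, then $\beta<\infty$ and $D_\beta\le\min\{J,K\}\,D_\varphi$.*

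*In particular, if $P$ and $J$ are finite, then $0<\alpha\le\beta<\infty$ and*
$$\frac1J\,D_s\le D_\varphi\le P\,D_s\qquad\text{for every }s\in[\alpha,\beta].\tag{5}$$

*Proof.* Let $(\boldsymbol p',\boldsymbol q')$ be a refinement of a pair $\boldsymbol p\ne\boldsymbol q$.

(a) We have $D_\varphi(\boldsymbol p\|\boldsymbol q)\le PD_\varphi(\boldsymbol p'\|\boldsymbol q')$. Take the infimum and use Proposition 1. The left side is positive, so $\alpha>0$.

(b) By definition, $D_\varphi(\boldsymbol p'\|\boldsymbol q')\le KD_\varphi(\boldsymbol p\|\boldsymbol q)$. To obtain the same bound with $J$, we use the standard decomposition of a channel into deterministic maps.

Let $c$ range over the choices of one piece $c(i)$ of each letter $i$, and put $\lambda_c=\prod_i(x_{i\,c(i)}/p_i)$. Let $\boldsymbol p^c$ and $\boldsymbol q^c$ place the masses $p_i$ and $q_i$ at $(i,c(i))$ and vanish elsewhere. Then
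$$(\boldsymbol p',\boldsymbol q')=\sum_c\lambda_c(\boldsymbol p^c,\boldsymbol q^c).$$
Replace each distribution $\boldsymbol v$ in this identity by $\boldsymbol v_\varepsilon=(1-\varepsilon)\boldsymbol v+\varepsilon\boldsymbol u$, where $\boldsymbol u$ is uniform. All entries are now positive, so
$$D_\varphi(\boldsymbol p'_\varepsilon\|\boldsymbol q'_\varepsilon)\le J\sum_c\lambda_cD_\varphi(\boldsymbol p^c_\varepsilon\|\boldsymbol q^c_\varepsilon).$$
A piece not chosen by $c$ has equal masses under $\boldsymbol p^c_\varepsilon$ and $\boldsymbol q^c_\varepsilon$, and contributes zero. By continuity on the chosen pieces, each divergence on the right tends to $D_\varphi(\boldsymbol p\|\boldsymbol q)$ as $\varepsilon\downarrow0$. Hence $D_\varphi(\boldsymbol p'\|\boldsymbol q')\le JD_\varphi(\boldsymbol p\|\boldsymbol q)$.

Take the supremum and use Proposition 1. The resulting bound on $D_\beta$ is finite, so $\beta<\infty$. Finally, (5) follows from $D_\alpha\le D_s\le D_\beta$. ∎

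**Remark 4.** For $P=J=1$, inequality (5) says that $D_\varphi=D_s$. This recovers the characterization in [1], for hypotheses imposed on all alphabets, without a second derivative.

### B. Data processing inequality

**Theorem 5.** *The constants satisfy*
$$K\le B\le P\min\{J,K\}\le K^2.\tag{6}$$
*If the partition inequality holds on all alphabets, then $K=J=B=\sup D_\beta/D_\varphi$. If $D_\varphi$ is jointly convex on all alphabets, then $K=P=B=\sup D_\varphi/D_\alpha$. The suprema are over all pairs of distinct distributions.*

*Proof.* Inequality (6) follows from (2) and Theorem 3.

Suppose that $P=1$, and let $S=\sup D_\beta/D_\varphi$. Theorem 3(b) gives $S\le\min\{J,K\}$. If $S$ is finite, then $0<\beta<\infty$ and $D_\beta/S\le D_\varphi\le D_\beta$, so $B\le S$. By (2), all four numbers agree.

Suppose that $J=1$, and let $S=\sup D_\varphi/D_\alpha$. Theorem 3(a) gives $S\le P$. If $S$ is finite, then $0<\alpha<\infty$ and $D_\alpha\le D_\varphi\le SD_\alpha$, so again $B\le S$. ∎

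**Example 6.** The Kaniadakis exponential [11] is $\varphi(u)=(\kappa u+\sqrt{1+\kappa^2u^2})^{1/\kappa}$, where $0<\kappa\le1$. Here $\ell'(x)=(x^{-1-\kappa}+x^{-1+\kappa})/2$, so $\alpha=\beta=1+\kappa$ and
$$F_x=\frac{f_{1+\kappa}+x^{2\kappa}f_{1-\kappa}}{1+x^{2\kappa}} .$$
It follows that $\frac12D_{1+\kappa}\le D_\varphi\le D_{1+\kappa}$, and $B\le2$. For the pair
$$\boldsymbol p=(x,1-x),\qquad\boldsymbol q=(y,1-y),\tag{7}$$
the ratio $D_{1+\kappa}/D_\varphi$ tends to $1+x^{2\kappa}$ as $y\downarrow0$. Letting $x\uparrow1$ and using Theorem 3(b), we find $K=J=B=2$. Thus a channel can nearly double this divergence, however small $\kappa$ is, and can never do more.

The same argument with $\ell'(x)=x^{-2}+a-1$ gives $K=B=a$ for any $a\ge1$. The first inequality in (6) is therefore attained at every level. The other end is also sharp at every level.

**Proposition 7.** *For every $a>1$ there is a sequence of deformed exponentials along which $P,J,K\to a$ and $B\to a^2$.*

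*Proof.* We perturb $D_2$ in two opposite directions, which are detected by different likelihood ratios. Fix $\delta\in(0,1)$. Choose smooth nonnegative functions $\sigma_1,\sigma_2$ with disjoint compact supports in $(0,1)$ such that
$$\sigma_1\le\delta,\qquad\int\sigma_1\frac{dz}z=\ln a,\qquad\max\sigma_2=\sigma_2(\tfrac12)=2(a-1),\qquad\int\sigma_2\frac{dz}z\le\delta .$$
Put $\sigma=2-\sigma_1+\sigma_2$ and $\ell'(x)=\exp\int_x^1\sigma(z)\,dz/z$. We use this formula in (1) for all positive arguments, which does not affect $D_\varphi$.

*Upper bound for $P,J,K$.* Fix $t\ne1$ and put $w=|\ln t|$. Then $\ell'(xt)/\ell'(x)=e^{\pm I}$, where the sign depends only on $t$, and $I$ lies between
$$I_-=2w-\min\{\delta w,\ln a\}\quad\text{and}\quad I_+=2w+\min\{2(a-1)w,\delta\}.$$
The function $(1-e^{-I})/I$ decreases. Hence, as $x$ varies, $|e^{\pm I}-1|$ changes by a factor of at most $e^{I_+-I_-}I_+/I_-$. We bound this factor in two ranges:

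- If $w\le1$, then $I_+-I_-\le2\delta$ and $I_+/I_-\le2a/(2-\delta)$.
- If $w\ge1$, then $I_+-I_-\le\delta+\ln a$ and $I_+/I_-\le(2+\delta)/(2-\delta)$.

In both cases the factor is at most $H=ae^{2\delta}(2+\delta)/(2-\delta)$. Integration in (1) gives $F_x\le HF_{x'}$ for all $x,x'$. The function $f=\sup_xF_x$ is thus finite and convex, and its $f$-divergence lies between $D_\varphi$ and $HD_\varphi$. Consequently $P,J,K\le H$.

*Lower bound for $B$.* Near zero, $\ell'(y)=cy^{-2}$ with $c\le e^\delta/a$. For the pair (7), we have $D_\varphi\sim c/(y\ell'(x))$ as $y\downarrow0$. Hence $D_\varphi\asymp D_s$ is possible only for $s=2$. Since $D_2\sim x^2/y$, letting $x\uparrow1$ gives $\inf D_\varphi/D_2\le e^\delta/a$.

For $x=1/2$ and $y\to1/2$, the ratio $D_\varphi/D_2$ tends to $\sigma(1/2)/2=a$. Thus $B\ge a^2e^{-\delta}$. Let $\delta\downarrow0$ and use (6). ∎

### C. Finiteness and growth of the constant

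In this subsection we also assume that $\ell''$ is continuous and negative on $(0,1]$. Put
$$\sigma(x)=\frac{x}{g(x)}=-\frac{x\ell''(x)}{\ell'(x)}=F_x''(1).$$

**Proposition 8.** *The constant $K$ is finite if and only if $g(x)\asymp x$ on $(0,1]$ and one of the following holds:*

*(i) $\beta<1$;*

*(ii) $\ell'(x)\asymp x^{-s}$ on $(0,1]$ for some $s\ge1$.*

*In these two cases, $D_\varphi\asymp D_{1/2}$ and $D_\varphi\asymp D_s$, respectively.*

Below order one, therefore, $\ell'$ need not resemble any single power. From order one onwards, even a logarithmic correction makes $K$ infinite. We begin with some elementary estimates.

**Lemma 9.** *Suppose that $0<c\le\sigma\le C$ on $(0,1]$, and fix $s>0$. For $x,rx\in(0,1]$, we have $f_c(r)\le F_x(r)\le f_C(r)$ and*
$$F_x(r)\asymp f_s(r)\qquad(r\ge1/4),\tag{8}$$
$$F_x(r)\asymp\int_r^1\frac{\ell'(xt)}{\ell'(x)}\,dt=\frac{\ell(x)-\ell(rx)}{x\ell'(x)}\qquad(r\le1/2).\tag{9}$$

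*Proof.* The ratio $\ell'(xt)/\ell'(x)$ lies between $t^{-c}$ and $t^{-C}$, which gives the first claim. Every $f_s$ vanishes exactly to second order at $1$, is positive elsewhere, and is asymptotic to $r$ at infinity. This gives (8). The two sides of (9) differ by $1-r$, while $F_x(r)\ge f_c(1/2)>0$. ∎

*Proof of Proposition 8. Sufficiency.* By (8), only $r\le1/2$ needs attention. In case (i), there is $b<1$ with $\ell'(xt)/\ell'(x)\lesssim t^{-b}$ for $t\le1$. Then (9) gives $F_x(r)\asymp1\asymp f_{1/2}(r)$. In case (ii), it gives $F_x(r)\asymp\int_r^1t^{-s}dt\asymp f_s(r)$. In both cases $K\le B<\infty$.

*Necessity.* By Theorem 5, $D_\varphi\asymp D_s$ for some $s>0$. For $x<1/2$ and $0<r<1$, consider
$$\boldsymbol p=(x,x,1-2x),\qquad\boldsymbol q=(rx,(2-r)x,1-2x).\tag{10}$$
As $r\uparrow1$, the ratio $D_\varphi/D_s$ tends to $\sigma(x)/s$. Together with continuity on $[1/2,1]$, this shows that $\sigma\asymp1$.

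Both $F_x(2-r)$ and $f_s(2-r)$ are at most $1$. Hence (10) and Lemma 9 yield
$$\frac{\ell(x)-\ell(y)}{x\ell'(x)}\asymp f_s(y/x)\qquad(x<1/2,\ y\le x/2).\tag{11}$$

If $s\ge1$, the right side is unbounded as $y\downarrow0$, so $\ell(0+)=-\infty$. Divide (11) by its instance at $x=1/4$ and let $y\downarrow0$. We obtain $1/(x\ell'(x))\asymp x^{s-1}$, which gives (ii).

If $s<1$, the right side is bounded. Then $M(x)=\ell(x)-\ell(0+)$ satisfies $x\ell'(x)\le M(x)\le Ax\ell'(x)$ on $(0,1/2)$ for some $A\ge1$. Differentiation shows that $x^{-1/A}M(x)$ is nondecreasing there. So $x^{1-1/A}\ell'(x)$ is almost increasing, which gives (i). ∎

Now let $K(n)$ be the best data processing constant for channels with at most $n$ input letters and at most $n$ output letters.

**Theorem 10.** *Suppose that $g(x)\asymp x$ on $(0,1]$ and $\alpha>1$. If $\beta-\alpha<1$, then every $K(n)$ is finite and*
$$\lim_{n\to\infty}\frac{\ln K(n)}{\ln n}=\beta-\alpha .$$
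*If $\beta-\alpha>1$, then already $K(2)=\infty$.*

*Proof.* Let $c\le\sigma\le C$ and put $\gamma=\beta-\alpha$, which is finite because $\beta\le C$. For $y\le x/2$, the assumption $\alpha>1$ gives $\int_y^x\ell'\lesssim y\ell'(y)$. Also $\int_y^x\ell'\ge y\ell'(2y)\ge2^{-C}y\ell'(y)$. So (9) becomes
$$F_x(r)\asymp\frac{r\ell'(rx)}{\ell'(x)}\qquad(x\le1,\ r\le1/2).\tag{12}$$

*Lower bounds.* Fix $\varepsilon\in(0,1)$ and let $\lambda>1$. By Lemma 2, we can choose $x\le1/2$ and then $y\le x/2$ such that
$$\ell'(x/\lambda)\le\lambda^{\alpha+\varepsilon}\ell'(x),\qquad\ell'(y/\lambda)\ge\lambda^{\beta-\varepsilon}\ell'(y).$$
In the pair (7), the second letter contributes at most $x$ and the first at least $xf_c(1/2)$. Thus $D_\varphi(\boldsymbol p\|\boldsymbol q)\asymp y\ell'(y)/\ell'(x)$. By (12), an output letter with masses $x/\lambda$ and $y/\lambda$ has contribution
$$\frac x\lambda F_{x/\lambda}(y/x)\gtrsim\lambda^{\gamma-1-2\varepsilon}D_\varphi(\boldsymbol p\|\boldsymbol q),$$
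uniformly in $\lambda$.

The binary channel with rows $(1/\lambda,1-1/\lambda)$ and $(0,1)$ produces such a letter. If $\gamma>1$, take $2\varepsilon<\gamma-1$ and let $\lambda\to\infty$ to get $K(2)=\infty$. For $n\ge3$, splitting the first letter into $\lambda=n-1$ equal pieces gives $K(n)\gtrsim(n-1)^{\gamma-2\varepsilon}$.

*Upper bound.* Let $\gamma<\theta<1$ and $\varepsilon=(\theta-\gamma)/2$. By the definition of the indices,
$$\lambda^{\alpha-\varepsilon}\lesssim\ell'(x/\lambda)/\ell'(x)\lesssim\lambda^{\beta+\varepsilon}\qquad(x\le1\le\lambda).$$
Together with (12), this gives
$$F_{x'}(r)\lesssim\max\{x/x',x'/x\}^\theta F_x(r)\qquad(x,x'\le1,\ r\le1/2).\tag{13}$$
Estimate (12) also shows that $F_x(r)\lesssim F_x(2r)$ for $r\le1/4$.

Let $\boldsymbol p'=\boldsymbol pW$ and $\boldsymbol q'=\boldsymbol qW$, and put $r_i=q_i/p_i$ and $r'_j=q'_j/p'_j$. By (8), the output letters with $r'_j\ge1/4$ together contribute at most a constant times
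$$D_c(\boldsymbol p'\|\boldsymbol q')\le D_c(\boldsymbol p\|\boldsymbol q)\le D_\varphi(\boldsymbol p\|\boldsymbol q).$$

Now fix $j$ with $r'_j<1/4$. The probabilities $\pi_i=p_iW_{ij}/p'_j$ satisfy $\sum_i\pi_ir_i=r'_j$. By Markov's inequality, the set
$$E_j=\{i:\ r_i\le2r'_j,\ \pi_i\ge1/(4n)\}$$
has $\pi$-probability at least $1/4$. For $i\in E_j$ we have $W_{ij}p_i\le p'_j\le4np_i$. Monotonicity of $F_{p'_j}$ on $(0,1]$ and (13) now give
$$\begin{aligned}p'_jF_{p'_j}(r'_j)\lesssim p'_jF_{p'_j}(2r'_j)&\le4\sum_{i\in E_j}p_iW_{ij}F_{p'_j}(r_i)\\&\lesssim\sum_i\big(n^\theta W_{ij}+W_{ij}^{1-\theta}\big)\,p_iF_{p_i}(r_i).\end{aligned}$$
Sum over $j$ and use $\sum_jW_{ij}^{1-\theta}\le n^\theta$. We conclude that $K(n)\lesssim n^\theta$ for every $\theta\in(\gamma,1)$. ∎

**Remark 11.** The function $\ell'(x)=x^{-2}/\ln(e/x)$ on $(0,1]$ has $1\le\sigma\le2$ and $\alpha=\beta=2$. Every $K(n)$ is finite by Theorem 10, whereas $B=K=\infty$ by Proposition 8. Hence no fixed alphabet size suffices in (6).

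### D. Divergences generated by two functions

Let $\rho$ and $\tau$ have positive continuous derivatives on $(0,1]$. The $(\rho,\tau)$-*divergence* [5], [6] is $D_{\rho,\tau}(\boldsymbol p\|\boldsymbol q)=\sum_id(p_i,q_i)$, where
$$d(x,y)=\int_y^x(\tau(x)-\tau(t))\rho'(t)\,dt .$$
The divergences of Section III-C correspond to $\rho=\ell$ and $\tau=1/\ell'$. The choice $\tau(x)=x$ gives decomposable Bregman divergences.

For $y<x$, the numbers $d(x,y)$ and $d(y,x)$ are the integrals of $\tau'(u)\rho'(t)$ over the triangles $t<u$ and $u<t$ of $[y,x]^2$, respectively. In particular, exchanging $\rho$ and $\tau$ reverses the arguments of the divergence.

**Theorem 12.** *The divergence $D_{\rho,\tau}$ satisfies the data processing inequality up to a constant, uniformly over finite alphabets, if and only if there is $s>0$ such that*
$$D_{\rho,\tau}(\boldsymbol p\|\boldsymbol q)\asymp D_s(\boldsymbol p\|\boldsymbol q)\qquad\text{or}\qquad D_{\rho,\tau}(\boldsymbol p\|\boldsymbol q)\asymp D_s(\boldsymbol q\|\boldsymbol p).$$

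The implied constants may depend on $\rho$ and $\tau$. We first reduce the problem to sequences. For $k\ge0$, let $a_k$ and $b_k$ be the increments of $\tau$ and $\rho$, respectively, over $[2^{-k-1},2^{-k}]$. Put
$$S(i,j)=\sum_{i\le k\le l\le j}a_kb_l,\qquad T(i,j)=\sum_{i\le k\le l\le j}b_ka_l .$$

**Lemma 13.** *Suppose that $D_{\rho,\tau}$ has a finite data processing constant. Then, for $x,y\in(0,1]$:*

*(a) $d(x,y)\asymp(x-y)^2/x$ when $1/4\le y/x\le4$.*

*(b) $a_kb_k\asymp2^{-k}$, $a_{k+1}\asymp a_k$ and $b_{k+1}\asymp b_k$.*

*(c) If $y\le x/4$, $x\in(2^{-i-1},2^{-i}]$ and $y\in(2^{-j-1},2^{-j}]$, then $d(x,y)\asymp S(i,j)$ and $d(y,x)\asymp T(i,j)$.*

*(d) $S(i+m,j+m)\asymp2^{-m}S(i,j)$ for $i\ge1$, $j\ge i+2$ and $m\ge0$. The same holds for $T$.*

*Proof.* A refinement changes the divergence by at most a fixed factor in either direction. Splitting the first letter of (7) into $N$ equal pieces gives
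$$Nd(x/N,y/N)+d(1-x,1-y)\asymp d(x,y)+d(1-x,1-y).\tag{14}$$

(a) For $x\in[1/16,1/8]$ and $1/4\le y/x\le4$, the right side of (14) is $\lesssim(x-y)^2$. Every number in $(0,1/8]$ has the form $x/N$ with such an $x$. This proves the upper bound when the first argument is at most $1/8$. The remaining range follows by compactness.

For the lower bound, put $w=\rho'\tau'$, so that $d(x,x+\varepsilon)\sim w(x)\varepsilon^2/2$. Split each of the first two letters of (10) into $N$ equal pieces and let $r\uparrow1$. We get $xw(x)\asymp(x/N)w(x/N)$, and hence $w(x)\asymp1/x$ on $(0,1]$.

Let $y<x$, and let $I_1$ and $I_2$ be the two halves of $[y,x]$. Each of the two triangles contains a product of these halves. By the Cauchy–Schwarz inequality,
$$d(x,y)\,d(y,x)\ge\prod_{h=1}^2\Big(\int_{I_h}\rho'\Big)\Big(\int_{I_h}\tau'\Big)\ge\prod_{h=1}^2\Big(\int_{I_h}\sqrt w\Big)^2\gtrsim\frac{(x-y)^4}{x^2}.$$
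The upper bound for either factor on the left now gives the lower bound for the other.

(b) By (a), $a_kb_k=d(2^{-k},2^{-k-1})+d(2^{-k-1},2^{-k})\asymp2^{-k}$. Also,
$$a_kb_{k+1}\le d(2^{-k},2^{-k-2})\lesssim2^{-k},\qquad a_{k+1}b_k\le d(2^{-k-2},2^{-k})\lesssim2^{-k}.$$
Dividing by $a_kb_k$ or $a_{k+1}b_{k+1}$ proves the other claims.

(c) Here $j\ge i+2$. Cut the triangle of integration along the dyadic grid. The $k$th diagonal piece has integral comparable to $a_kb_k$, by (a) and (b). Thus
$$S(i+1,j-1)\lesssim d(x,y)\le S(i,j).$$
The two sums are comparable, since by (b) moving an index by one changes a term by a bounded factor. The argument for $T$ is the same.

(d) Take $x=2^{-i}$, $y=2^{-j}$ and $N=2^m$ in (14). The term $d(1-x,1-y)$ is $\lesssim2^{-i}$, and the other term on each side is $\gtrsim2^{-i}$ by (b) and (c). We may therefore drop $d(1-x,1-y)$ and apply (c). For $T$, exchange $x$ and $y$. ∎

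*Proof of Theorem 12.* Sufficiency follows from data processing for $D_s$. For necessity, we distinguish two cases.

Suppose first that $S(1,j)$ and $T(1,j)$ are both bounded in $j$. Parts (b) and (d) of Lemma 13 give $S(i,j)\asymp T(i,j)\asymp2^{-i}$ for $j\ge i+2$. Parts (a) and (c) then give $d(x,y)\asymp(\sqrt x-\sqrt y)^2$. Thus $D_{\rho,\tau}\asymp D_{1/2}$.

Otherwise, after exchanging $\rho$ and $\tau$ if necessary, $S(1,j)\to\infty$. By the Stolz–Cesàro theorem, the limit
$$\omega_m=\lim_{j\to\infty}\frac{S(1+m,j)}{S(1,j)}=\lim_{j\to\infty}\frac{a_{1+m}+\dots+a_j}{a_1+\dots+a_j}$$
exists and is positive. Part (d) gives $S(1+m,j+m)\lesssim2^{-m}S(1,j+m)$, so $\omega_m\lesssim2^{-m}$. The series $\sum a_k$ must then converge, since otherwise every $\omega_m$ would equal $1$. Hence $\omega_m=A_{m+1}/A_1$, where $A_k=\sum_{l\ge k}a_l$.

Another use of (d) gives
$$\frac{\omega_{m+n}}{\omega_m}=\lim_{j\to\infty}\frac{S(1+n+m,j+m)}{S(1+m,j+m)}\asymp\lim_{j\to\infty}\frac{S(1+n,j)}{S(1,j)}=\omega_n .$$
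So, for some $C$, the sequence $\ln\omega_m+C$ is subadditive and $\ln\omega_m-C$ is superadditive. Fekete's lemma, applied to both, yields $\omega_m\asymp2^{-sm}$ for some real $s$. Since $\omega_m\lesssim2^{-m}$, we have $s\ge1$.

Thus $A_k\asymp2^{-sk}$. Fix $m$ so large that $A_{k+m}\le A_k/2$ for all $k$. By (b),
$$a_k\le A_k\le2(a_k+\dots+a_{k+m-1})\lesssim a_k .$$
It follows that $a_k\asymp2^{-sk}$ and $b_k\asymp2^{(s-1)k}$. These are the orders of the increments for $\tau(x)=x^s$ and $\rho'(x)=x^{-s}$, which generate $D_s$. Parts (a) and (c), applied to both divergences, give $d(x,y)\asymp xf_s(y/x)$. Hence $D_{\rho,\tau}\asymp D_s$. ∎

## IV. Conclusions

For a differentiable, strictly concave $\varphi^{-1}$, the worst violation of data processing over all finite alphabets determines the distance from $D_\varphi$ to the Tsallis family within the sharp bounds $K\le B\le K^2$. The two quantities coincide if either the partition inequality or joint convexity holds exactly. Under the smoothness assumptions of Sections III-C and III-D, we also identified the generalized divergences and the $(\rho,\tau)$-divergences whose violation is bounded.

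Two questions remain open. Theorem 10 does not cover $\alpha\le1$ or the boundary case $\beta-\alpha=1$. Theorem 12 is qualitative, and we have not determined an analogue of (6) for two generating functions.
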